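# The Lagrangean Function of the Constrained Minimum Arborescence Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every arc of a rooted digraph has a weight and a length, and we seek a spanning arborescence of least weight whose length is within a budget. Dualizing the budget gives a concave piecewise linear function of one multiplier. For spanning trees of undirected graphs this function has polynomially many pieces. We show that for digraphs with $n$ vertices and no parallel arcs, the largest possible number of pieces is $n^{\Theta(\log n)}$. With $d\le\sqrt n$ budgets it is $n^{\Theta(d\log n)}$. The lower bounds follow from known results on shortest paths, and our contribution is the upper bound. It comes from an algorithm that finds the cost of a minimum arborescence with $O(\log n)$ successive $(\min,+)$ matrix products. The same algorithm runs in $O(\log^2 n)$ parallel time with polynomially many processors.

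**Keywords**: Minimum arborescences, Lagrangean relaxation, parametric optimization, parallel algorithms.

## 1 Introduction

Let $G=(V,E)$ be a digraph with $n\ge2$ vertices, no parallel arcs, and a root $r$ that every vertex can reach. An *arborescence* is a set of $n-1$ arcs through which every vertex reaches $r$. It has exactly one arc leaving each vertex other than $r$. Each arc $e$ has a weight $w_e$ and a length $l_e$. The *constrained minimum arborescence problem* asks for an arborescence of least weight among those of length at most $L$.

Ravi and Goemans [15] studied the undirected version of this problem through its Lagrangean function. In the directed case this function is

$$\varphi(z)=\min_T\ \bigl(w(T)+z\,l(T)\bigr)-zL,$$

where $T$ ranges over the arborescences. It is concave and piecewise linear. Its *pieces*, the maximal intervals on which it is linear, correspond to the extreme trade-offs between weight and length. We ask how many there can be.

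A minimum spanning tree depends only on the order of the edge costs, so in the undirected case a polynomial bound is immediate. This is false for arborescences, which can simulate shortest paths.

**Lemma 1.1** There are planar digraphs with $n$ vertices and nonnegative integer weights and lengths for which $\varphi$ has $n^{\Omega(\log n)}$ pieces in the range $z\ge0$.

This follows by a short reduction from a theorem of Gajjar and Radhakrishnan [8]. Our main result is a matching upper bound. Logarithms are to base 2.

**Theorem 1.2** For every digraph with $n$ vertices and no parallel arcs, and all real weights and lengths, $\varphi$ has at most $n^{24\log n+28}$ pieces on the real line. Hence the largest possible number of pieces is $n^{\Theta(\log n)}$, both for general and for planar digraphs.

If parallel arcs are allowed, the bound is multiplied by $|E|$. Indeed, the real line splits into at most $|E|$ intervals on each of which the cheapest arc of every parallel class is fixed.

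Apply the theorem to $(w,l)$ and to $(-w,l)$. It shows that the convex hull of the points $(w(T),l(T))$ has $n^{O(\log n)}$ vertices. The method of Eisner and Severance [5] lists them with a constant number of arborescence computations per vertex. A quasiconcave function of $w(T)$ and $l(T)$ attains its minimum at one of these vertices. It can therefore be minimized exactly with $n^{O(\log n)}$ evaluations and arborescence computations. For nonnegative data, examples are $w(T)\,l(T)$ and $w(T)+\sqrt{l(T)}$.

Our results concern the relaxation only. They give no new approximation guarantee for the constrained problem, and they leave open the constant in the exponent.

### Related work

Guignard and Rosenwein [9] used Lagrangean decomposition to solve the constrained minimum arborescence problem exactly. For spanning trees of an undirected graph with $m$ edges, Dey [3] proved that there are $O(mn^{1/3})$ pieces, and Eppstein [6] gave examples with $\Omega(m\log n)$. For shortest paths, Gusfield [10] proved an upper bound of $n^{O(\log n)}$. Carstensen [1] matched it, Mulmuley and Shah [13] simplified her construction, and Gajjar and Radhakrishnan [8] made it planar. See [14] for a survey. Gusfield's proof splits a path at its middle vertex into two independent problems. It does not apply directly to arborescences, where one must also decide which vertices go to each part.

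Edmonds' algorithm [4] for minimum arborescences can make a linear number of successive contractions. The work closest to ours is the parallel algorithm of Lovász [11]; see also Fischer and Oshman [7]. It has $O(\log n)$ phases, each containing a shortest path computation, and so takes $O(\log^2 n)$ successive $(\min,+)$ products. Together with Lemma 2.1 below, it implies a bound of $n^{O(\log^2 n)}$ pieces. We know of no better earlier bound.

We keep Lovász's idea of charging a group of vertices for its shortest path to the outside. The new point is that one shortest path computation can be shared by all the phases, although the costs change while it runs. Overlapping contraction with path doubling goes back to Shiloach and Vishkin [16]. Scheduling components by size is familiar from parallel spanning tree algorithms such as [2].

Section 2 relates the number of pieces to the depth of an algorithm and proves the lower bound. Section 3 gives the algorithm. Section 4 describes its parallel implementation, and Section 5 treats several budgets.

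## 2 Lagrangean relaxation

For $z\ge0$, the value $\varphi(z)$ is a lower bound on the weight of every arborescence of length at most $L$. The Lagrangean relaxation is the problem of computing

$$LR=\max_{z\ge0}\varphi(z).$$

Write $\mathrm{opt}(c)$ for the least cost of an arborescence under costs $c$. Then $\varphi(z)=\mathrm{opt}(w+zl)-zL$.

Call a set of arcs *spanning* if every vertex reaches $r$ through it. Every spanning set contains an arborescence. So for nonnegative $c$, the least cost of a spanning set is $\mathrm{opt}(c)$.

Fix $G$. An algorithm for $\mathrm{opt}(c)$ has *depth $k$ and width $q$* if it works as follows. It makes $k$ rounds of tests. In each round it learns the signs of at most $q$ linear forms in $c$, which it chooses using only the signs learned earlier. At the end it names a linear form, again using only these signs, whose value is $\mathrm{opt}(c)$. The following observation is standard.

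**Lemma 2.1** If $\mathrm{opt}(c)$ can be computed with depth $k$ and width $q$, then $\varphi$ has at most $(q+1)^k$ pieces.

*Proof.* Run the algorithm on $c=w+zl$. We claim that, apart from finitely many points, the real line is a union of at most $(q+1)^j$ open intervals on each of which the outcomes of the first $j$ rounds are constant. On one such interval, round $j+1$ tests a fixed list of at most $q$ affine functions of $z$. Each is identically zero or has at most one root, so the claim follows by induction. After round $k$, the answer is an affine function of $z$ on each interval. ∎

### Proof of Lemma 1.1:

By [8], there is a planar acyclic digraph $H$ on $n$ vertices, with source $s$, sink $r$ and arc costs $a_e+zb_e$, in which the cost of a shortest path from $s$ to $r$ has $n^{\Omega(\log n)}$ pieces. We may assume that every vertex lies on a path from $s$ to $r$. Since a small perturbation destroys no piece, we may also assume that the coefficients are integers.

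Choose an integer $Z$ such that all breakpoints lie in $(-Z,Z)$, and an integer $M>2\sum_e(|a_e|+Z|b_e|)$. Let $\pi$ be a topological numbering of $H$. Add $M(\pi(v)-\pi(u))$ to the cost of each arc $(u,v)$. If $v\ne r$, also insert the reverse arc $(v,u)$ at cost zero. The digraph remains planar, and its costs are nonnegative for $|z|\le Z$.

Every arborescence contains a path from $s$ to $r$. Conversely, such a path together with the reverse arcs is spanning, because every vertex other than $r$ reaches $s$ through reverse arcs. Thus for $|z|\le Z$ the optimum is the distance from $s$ to $r$.

A path of $H$ from $s$ to $r$ has had its cost raised by exactly $M(\pi(r)-\pi(s))$. A simple path that uses a reverse arc pays a surcharge larger by at least $M$, and so is not shortest. Hence the optimum differs by a constant from the shortest path cost in $H$.

Finally, replace $z$ by $z-Z$, and add a large integer to every weight and every length. All arborescences have $n-1$ arcs, so the addition changes $\varphi$ by an affine function. ∎

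## 3 The algorithm

Theorem 1.2 follows at once from Lemma 1.1, Lemma 2.1 and the next theorem.

**Theorem 3.1** The cost of a minimum arborescence can be computed with depth $6\lfloor\log n\rfloor+7$ and width less than $n^4$.

By Lemmas 1.1 and 2.1, every algorithm of polynomial width needs depth $\Omega(\log n)$ on some digraphs. The depth is therefore optimal up to a constant factor.

### 3.1 High-level algorithm

The algorithm maintains two $V\times V$ matrices with zero diagonal and entries in $[0,\infty]$. The matrix $A$ holds the current arc costs, and $D$ holds upper bounds on the distances under $A$. It also maintains a number $S$, the cost paid so far, and a partition of $V$ into *classes*. Each class has a distinguished vertex, its *center*.

For $u\ne r$, let $\mu_u$ be the least cost of an arc leaving $u$. Initially $A(u,v)=c_{uv}-\mu_u$ for each arc $(u,v)$ with $u\neq r$, and all other off-diagonal entries are infinite. We set $D=A$ and $S=\sum_{u\ne r}\mu_u$. Every vertex is the center of its own class.

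For $t=0,1,\dots,\lfloor\log n\rfloor$, *phase $t$* consists of three steps. During this phase a class is called *small* if it does not contain $r$ and has fewer than $2^{t+1}$ vertices.

1. **Square.** Five times in succession, replace $D$ by its $(\min,+)$ square, whose entries are $\min_y\,(D(u,y)+D(y,v))$.

2. **Pay.** For each small class $B$, with center $x$, let $\delta_B=\min_{v\notin B}D(x,v)$, and let $v_B$ attain this minimum. Add $\delta_B$ to $S$. For every $v\in V$, replace both $A(x,v)$ and $D(x,v)$ by $\max\{D(x,v)-\delta_B,\,0\}$.

3. **Merge.** Let each small class $B$ point to the class containing $v_B$. Merge each connected component of this pointer graph into one class. A component either contains exactly one class that is not small, or consists of small classes and contains exactly one cycle. In the first case keep the center of the class that is not small. In the second case keep the center of some class on the cycle.

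The output is the final value of $S$.

Five squarings handle only paths of 32 arcs, and step 2 keeps changing the costs. So $D$ need not be the distance matrix of $A$. We will show that it is nevertheless accurate enough wherever step 2 uses it.

### 3.2 Correctness

Let $B$ be a set of vertices containing $x$. An *exit path* of $(B,x)$ is a simple path that starts at $x$, ends outside $B$, and has all its other vertices in $B$. We write $A(P)$ for the cost of a set of arcs $P$, and $\mathrm{dist}_A$ for distance under $A$. The first lemma justifies step 2.

**Lemma 3.2** Let $A$ be nonnegative with $\mathrm{opt}(A)$ finite. Let $x\in B\subseteq V-r$, and suppose that every vertex of $B$ has a path of cost zero to $x$. Let $g:V\to[0,\infty]$ satisfy

- (a) $g(v)\ge\mathrm{dist}_A(x,v)$ for all $v$;
- (b) $g(v)\le A(P)$ for every exit path $P$ of $(B,x)$ that ends at $v$.

Put $\delta=\min_{v\notin B}g(v)$, and obtain $A'$ from $A$ by replacing row $x$ with $\max\{g-\delta,0\}$. Then $\delta$ is finite and $\mathrm{opt}(A)=\mathrm{opt}(A')+\delta$.

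*Proof.* Let $T$ be a minimum arborescence for $A$. Follow $T$ from $x$ to the first vertex $v$ outside $B$. This gives an exit path $P$, so $\delta\le g(v)\le A(P)<\infty$.

Delete the arcs of $P$ from $T$ and add the arc $(x,v)$. For each inner vertex of $P$, also add a simple path of cost zero from that vertex to $x$. These paths use no arc leaving $x$, so they cost zero under $A'$ too.

The resulting set is spanning. The vertex $v$ still reaches $r$ along $T$, the vertex $x$ reaches $v$, and the inner vertices of $P$ reach $x$. Every other vertex can follow $T$ until it meets $P$ or $r$. The only arc of the set that leaves $x$ is $(x,v)$. Hence

$$\mathrm{opt}(A')\le A(T)-A(P)+g(v)-\delta\le\mathrm{opt}(A)-\delta.$$

Conversely, let $T'$ be a minimum arborescence for $A'$, and let $(x,v')$ be its arc leaving $x$. Replacing this arc by a shortest path from $x$ to $v'$ under $A$ gives a spanning set. By (a), the path costs at most $g(v')\le A'(x,v')+\delta$. The other arcs of $T'$ cost the same under $A$ and $A'$. Hence $\mathrm{opt}(A)\le\mathrm{opt}(A')+\delta$. ∎

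We prove by induction that the following statements hold at the start of phase $t$. For $t=\lfloor\log n\rfloor+1$ they refer to the end of the algorithm.

- **(I1)** $\mathrm{dist}_A\le D\le A$, and no entry of $A$ or $D$ has ever increased.
- **(I2)** Every vertex has a path of cost zero under $A$ to the center of its class. The root is the center of its class.
- **(I3)** Every class not containing $r$ has at least $2^t$ vertices.
- **(I4)** $S+\mathrm{opt}(A)=\mathrm{opt}(c)$.

They hold for $t=0$. In particular, (I4) holds because an arborescence has exactly one arc leaving each $u\ne r$. Squaring preserves (I1), by the triangle inequality and because the diagonal of $D$ is zero. The next lemma is the heart of the proof.

**Lemma 3.3** Suppose that the invariants hold at the start of phases $0,\dots,t$. Let $B$ be a small class of phase $t$ with center $x$, and let $P$ be an exit path of $(B,x)$ ending at $v$. After step 1 of phase $t$, we have $D(x,v)\le A(P)$.

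*Proof.* Throughout the proof, $A$ denotes the cost matrix at the start of phase $t$, while $D$ varies with time.

For $u\in B$, let $\tau(u)$ be the last phase before $t$ in which $u$ was the center of a small class. Put $\tau(u)=-1$ if there was no such phase. Row $u$ of the cost matrix does not change between the end of phase $\tau(u)$ and the start of phase $t$. For $0\le s\le t$, call an arc of $P$ *late at $s$* if its tail $u$ has $\tau(u)\ge s$. Let $p_s$ be the number of such arcs.

Few arcs are late. For $j\geq0$, the vertices $u\in B$ with $\tau(u)=j$ were the centers of distinct classes in phase $j$. These classes are disjoint subsets of $B$, and by (I3) each has at least $2^j$ vertices. Since $|B|<2^{t+1}$, there are fewer than $2^{t+1-j}$ such vertices. The arcs of $P$ have distinct tails, all in $B$. Therefore

$$p_s\le\sum_{j=s}^{t-1}2^{t+1-j}=4\cdot2^{t-s}-4. \tag{1}$$

Call a subpath $Q$ of $P$, from $a$ to $b$, *covered* at a given moment if $D(a,b)\le A(Q)$ at that moment. We use three facts.

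- A covered subpath stays covered, since entries of $D$ never increase.
- An arc that is not late at $s$ is covered at the start of phase $s$. Its cost already has its value in $A$, and (I1) applies.
- The concatenation of at most 32 covered subpaths is covered after five squarings.

We claim that at the start of phase $s$, for $0\le s\le t$, the path $P$ can be cut into at most $32\cdot2^{t-s}$ segments, each of which is covered or is a single arc late at $s$.

For $s=0$, cut $P$ into its arcs. There are fewer than $2^{t+1}$ of them.

Suppose the claim holds for some $s<t$. Set aside the segments that are single arcs late at $s$. The remaining segments are covered, and form at most $p_s+1$ runs of consecutive segments. Within each run, join the segments into groups of 32, with at most one smaller group. All groups are covered after step 1 of phase $s$. Each arc that was set aside is either late at $s+1$ or covered at the start of phase $s+1$. By (1), the new number of segments is at most

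$$2^{t-s}+(p_s+1)+p_s\ \le\ 9\cdot2^{t-s}\ \le\ 32\cdot2^{t-s-1}.$$

This proves the claim.

No arc is late at $t$. So at the start of phase $t$, the path $P$ consists of at most 32 covered segments. After step 1, $P$ itself is covered. ∎

### Proof of Theorem 3.1:

We first complete the induction. Consider step 2 of phase $t$, and treat the small classes one at a time. For a small class $B$ with center $x$, apply Lemma 3.2 with $g=D(x,\cdot)$. Its hypotheses follow from (I1), (I2) and Lemma 3.3.

These hypotheses are not disturbed by the classes treated before $B$. Those classes only lower entries in rows outside $B$. This cannot increase a distance, destroy a path of cost zero, or change the cost of an exit path of $(B,x)$. Thus (I4) is preserved.

The new row $x$, common to $A$ and $D$, is at most the old row $x$ of $D$. So no entry increases, and $D\le A$ still holds. The inequality $\mathrm{dist}_A\le D$ holds in row $x$ because $D=A$ there. It holds in the other rows because distances have not increased. Thus (I1) is preserved.

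After step 2, the arc from the center of each small class $B$ to $v_B$ costs zero. From any vertex we can therefore travel at no cost to its old center, and then along the pointers from center to center. This leads to the new center. The class of $r$ is never small, so $r$ remains a center. This gives (I2).

A new class that avoids $r$ contains either an old class with at least $2^{t+1}$ vertices, or at least two old classes with at least $2^t$ vertices each. This gives (I3).

At the end, a class avoiding $r$ would have more than $n$ vertices. So there is a single class. By (I2) we have $\mathrm{opt}(A)=0$, and by (I4) we have $S=\mathrm{opt}(c)$.

It remains to count the tests. Break all ties by a fixed order of the vertices. Given the outcomes of the earlier tests, the classes and the positions of the infinite entries are determined, and $S$ and all finite entries are fixed linear forms in $c$.

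The initialization takes one round. Each squaring takes one round: for each of the $n^2$ entries we compare all pairs of candidates, which makes at most $n^2\binom n2$ tests. Step 2 takes one round, in which we compare all pairs of entries within each row. This determines both the vertices $v_B$ and the maxima. Step 3 needs no tests. The depth is thus $1+6(\lfloor\log n\rfloor+1)$, and the width is less than $n^4$. ∎

## 4 Implementation

We use a CREW PRAM in which arithmetic operations and comparisons on the input numbers take unit time.

### 4.1 Finding a minimum arborescence

A squaring takes $O(\log n)$ time on $O(n^3)$ processors. Step 2 fits within the same bounds, and so does step 3, by pointer jumping. Hence $\mathrm{opt}(c)$ is found in $O(\log^2 n)$ time on $O(n^3)$ processors.

The algorithm and its proof use only addition, subtraction and comparison of costs. They remain valid when costs are pairs, ordered lexicographically. To obtain an arborescence, number the arcs and give arc $i$ the cost $(c_i,2^i)$. The second coordinate of the optimum, written in binary, is the incidence vector of a minimum arborescence.

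The second coordinates that arise have $O(n^2)$ bits. All the additions and comparisons of one round can be carried out simultaneously in $O(\log n)$ time on polynomially many processors. So the total time is still $O(\log^2 n)$.

### 4.2 Solving the Lagrangean relaxation

Assume that some arborescence has length at most $L$. Let $z^*$ be the least $z\ge0$ at which the right derivative of $\varphi$ is nonpositive. Then $LR=\varphi(z^*)$. We find $z^*$ by Megiddo's parametric search [12].

Running the algorithm on the costs $(w_e+zl_e,\ l_e)$ gives the least length of an arborescence that is optimal at $z$. For $z\geq0$, this length is at most $L$ exactly when $z^*\le z$. We first use this test to check whether $z^*=0$.

If $z^*>0$, we simulate the algorithm on the costs $w+zl$ for all $z$ in an open interval $(a,b)$ with $a<z^*\le b$. Initially the interval is $(0,\infty)$. In each round, we compute the roots in $(a,b)$ of the nonconstant affine functions being tested, and compare all of them with $z^*$ in parallel. We then shrink the interval so that it contains none of these roots. The outcome of the round is constant on the new interval.

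After the last round, $\varphi$ is linear on $(a,b)$. Its slope there is positive, because $a<z^*$. Hence $z^*=b$. There are $O(\log n)$ rounds, so the relaxation is solved exactly in $O(\log^3 n)$ time on polynomially many processors.

## 5 Several budgets

Suppose there are $d$ length functions $l^1,\dots,l^d$ with budgets $L_1,\dots,L_d$. The Lagrangean function becomes

$$\varphi(z_1,\dots,z_d)=\mathrm{opt}\Bigl(w+\sum_i z_i\,l^i\Bigr)-\sum_i z_iL_i .$$

Its pieces are the maximal $d$-dimensional regions on which it is affine.

**Theorem 5.1** For a digraph with $n$ vertices and no parallel arcs, the Lagrangean function with $d$ budgets has at most $n^{d(24\log n+28)}$ pieces. For $1\le d\le\sqrt n$, the largest possible number of pieces is $n^{\Theta(d\log n)}$.

*Proof.* Any $q$ hyperplanes cut an open convex subset of $\mathbb R^d$ into at most $\sum_{i\le d}\binom qi\le(q+1)^d$ open convex cells. The proof of Lemma 2.1, with cells in place of intervals, therefore bounds the number of pieces by $(q+1)^{dk}$. Theorem 3.1 now gives the upper bound.

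For the lower bound, take $d$ copies of the instance of Lemma 1.1 on $\lfloor n/d\rfloor$ vertices, and identify their roots. Let $l^i$ be the length function on copy $i$, and let it be zero elsewhere. Then $\varphi$ is a sum of $d$ functions of separate variables, so the numbers of their pieces multiply. Since $n/d\ge\sqrt n$, each of them has $n^{\Omega(\log n)}$ pieces. ∎
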